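# Overtaking in Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract:** A platoon shares its energy savings by resequencing its vehicles, and resequencing requires vehicles to leave the line and pass one another. We ask how much of this is necessary in the platooning model of Chen and Hall. For $n$ heterogeneous vehicles, every attainable division of the savings can be achieved so that each vehicle leaves the line at most once and no two vehicles pass each other twice. When the resequencing locations are fixed, a polynomial-time algorithm retains both properties with a small additive loss of energy, which is best possible even for unrestricted resequencing. When the initial sequence is also given, the worst-case number of maneuvers is exactly $2n-2-\lceil\log_2 n\rceil$ for every strictly increasing profile of positional savings, again with no pair passing twice. Either of the two properties can be combined with the requirement that vehicles only drop back, but not both. Finally, minimizing the number of maneuvers for a given instance is strongly *NP*-hard.

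**2020 Mathematics Subject Classification:** Primary 90B06. Secondary 90C27, 68Q25, 52B12.

## 1 Introduction

In a *vehicle platoon*, the vehicles near the back use less energy than those near the front. The operator therefore changes their sequence during the journey, to protect weak batteries and balance energy usage. Chen and Hall (2026a) formulate this problem for heterogeneous vehicles and classify its complexity, for both total and maximum energy usage.

Their objectives do not count the work of resequencing. On the road, a sequence changes when a vehicle leaves the line and rejoins it elsewhere. We call this a *maneuver*, and say that the vehicle *crosses* those that it goes past. Each maneuver involves lane changes, and each crossing puts two vehicles side by side. A solution with good energy performance may require many of both. For example, with $m$ equal road segments and equally spaced savings, the heuristic HEU1 of Chen and Hall reverses the platoon after every segment, which takes $(m-1)(n-1)$ maneuvers.

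We ask how many maneuvers and crossings are needed to obtain the full benefit of resequencing. Our results are the following.

1. If the initial sequence can be chosen, then $n-1$ maneuvers suffice, with at most one per vehicle and no pair crossing twice. On a road with fixed resequencing locations, an $O(mn^3)$ time algorithm achieves this with a small additive energy loss. The number of maneuvers, the number of crossings, and the loss are each best possible.
2. Finding the fewest maneuvers for a particular instance is strongly *NP*-hard.
3. If the initial sequence is given, then $2n-2-\lceil\log_2 n\rceil$ maneuvers suffice, with no pair crossing twice. This number is exact. For 25 vehicles it is 43.
4. If vehicles can only drop back, then the two exact numbers are $n-1$ and $2n-3$. With a free initial sequence, one can then have either one maneuver per vehicle or one crossing per pair, but not always both.

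Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat free and given initial sequences, respectively. Section 6 contains two extensions, and Section 7 lists open questions.

## 2 Related Literature

### 2.1 Platoon sequencing

Chen and Hall (2026a) show that feasibility is strongly *NP*-hard on a road with two segments. Chen and Hall (2026b) obtain hardness for identical vehicles on three segments, and observe that the approximation scheme of Grage et al. (2019) applies to the corresponding min-max problem. For equal usage rates, the analysis of HEU1 yields the same additive loss that we obtain for arbitrary vehicles, but it does not control maneuvers.

Chen and Hall (2026a) also study a limit on how far a vehicle moves at one location. This differs from a limit on the total over the journey. Zheng and Guo (2025) and Peng et al. (2026) reduce the amount of resequencing by reinforcement learning, without worst-case guarantees.

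### 2.2 Preemption and time sharing

If resequencing is allowed everywhere, then the attainable energy vectors form a permutohedron (Rado 1952). Each of its points is an average of at most $n$ sequences. Yasutake et al. (2011) and Kletti et al. (2022) compute such averages efficiently.

The positions can also be viewed as uniform machines. The preemption bound of Gonzalez and Sahni (1978) then gives $2(n-1)$ maneuvers, or $3(n-1)$ from a given initial sequence.

The closest result that we know comes from information theory. Grant et al. (2001) and Rimoldi (2001) attain the capacity region of a multiple-access channel by splitting each of $n$ users into at most two virtual users, $2n-1$ in all, which are decoded in one fixed order. This is the analogue of one maneuver per vehicle at freely chosen locations. We therefore do not regard the count $n-1$ for that case, taken alone, as new.

### 2.3 Research gap and contributions

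These results do not address crossings, prescribed locations, or the exact cost of a prescribed initial sequence. To our knowledge, those questions have not been studied.

We use two established techniques. The adjustment loop in Section 4 follows the auction method of Demange et al. (1986) and Bertsekas (1988). The first step of the algorithm in Section 5 is the ray-shooting proof of Carathéodory's theorem. The main new ingredient is an arrangement of the platoon into levels with alternating internal orders, which prevents repeated crossings whatever the loop does.

## 3 Preliminaries

### 3.1 Problem statement and notation

The vehicles $V=\{1,\ldots,n\}$ travel from point $0$ to point $L$. In position $k$, vehicle $j$ uses $\delta_j\lambda_k$ units of energy per unit distance. Here $\lambda_k=1-\eta_k$, where $\eta_k$ is the saving in position $k$, and $\lambda_1\ge\cdots\ge\lambda_n>0$. Vehicle $j$ may use at most $A_j$ units in total. Problems $TU$ and $MU$ minimize the total and the maximum energy usage, respectively, under these limits.

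A *maneuver* removes one vehicle from the sequence and reinserts it elsewhere. It is a *drop-back* if that vehicle moves towards the rear. Two vehicles *cross* whenever their relative order changes.

A *list* consists of an initial sequence and a finite succession of maneuvers. A *schedule* assigns the maneuvers of a list, in order, to points of $[0,L]$. Several maneuvers may share a point. As in Chen and Hall (2026a), resequencing consumes no distance or energy.

With *free locations*, all points are allowed. A *fixed road* consists of segments of lengths $D_1,\ldots,D_m$, and only their endpoints are allowed, including the origin. For a fixed road, define
$$\theta=D_{\max}(\lambda_1-\lambda_n),\qquad\text{where } D_{\max}=\max_i D_i .$$

Let $u_j$ be the energy usage of vehicle $j$ divided by $\delta_j$, and write $u(S)=\sum_{j\in S}u_j$. Let $\Lambda_k=L(\lambda_{n-k+1}+\cdots+\lambda_n)$, with $\Lambda_0=0$. A *plan* is a vector $b$ such that
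$$b(S)\ge\Lambda_{|S|}\quad\text{for all } S\subseteq V,\qquad b(V)=\Lambda_n. \tag{1}$$
A set $S$ is *tight* if its inequality holds with equality.

The vector $u$ of any schedule is a plan. By Rado (1952), the plans form the convex hull of the permutations of $L\lambda$. Equivalently, they are the vectors $LY\lambda$ with $Y$ doubly stochastic. This polytope has dimension $n-1$ when $\lambda_1>\lambda_n$.

A schedule *meets $b$ with reserve $\rho$* if $u_j\le b_j+\rho$ for all $j$. It *realizes* $b$ if $u=b$. Every plan can be forced by the data, since setting $A_j=\delta_jb_j$ makes $u=b$ the only feasible usage vector.

We consider three properties of a list.

- **(O)** Each vehicle performs at most one maneuver.
- **(S)** Each pair of vehicles crosses at most once.
- **(D)** Every maneuver is a drop-back.

A list is *monotone* if, for all $j<k$, once $k$ is ahead of $j$ it stays ahead. A monotone list satisfies (S).

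### 3.2 Preliminary results

**Lemma 1.** *A set $B$ of vehicles can be brought to the rear of a sequence, in any prescribed internal order, using at most one drop-back per member. Only pairs whose relative order must change are crossed, each of them once. The same holds for the front, using forward maneuvers.*

**Proof:** Treat the members of $B$ from rear to front, keeping those already treated as a correctly ordered suffix. Drop the next member into its place in this suffix. It crosses only non-members and treated members that must precede it. The other case is symmetric. ∎

**Lemma 2.** *A vector $b$ is a plan in which $S$ is tight if and only if its restriction to $S$ is a plan for the last $|S|$ positions and its restriction to $V\setminus S$ is a plan for the other positions.*

**Proof:** ($\Rightarrow$) The claim for $S$ is immediate. For $T\subseteq V\setminus S$, we have $b(T)=b(S\cup T)-b(S)\ge\Lambda_{|S|+|T|}-\Lambda_{|S|}$, with equality for $T=V\setminus S$.

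($\Leftarrow$) For $T\subseteq V$, add the inequalities for $T\cap S$ and $T\setminus S$. This bounds $b(T)$ below by the usage of $|T|$ distinct positions, which is at least $\Lambda_{|T|}$. Equality holds for $T=S$ and $T=V$. ∎

**Lemma 3.** *The plans realized with free locations by a finite family of lists form a closed set. If the family can meet a plan $b$ with every positive reserve, then it realizes $b$.*

**Proof:** One list realizes exactly the convex hull of the usage vectors of the sequences that it visits. A finite union of such polytopes is closed. If $u_j\le b_j+\rho$ for all $j$, then $u(V)=b(V)$ gives $|u_j-b_j|\le n\rho$. Now let $\rho\to0$. ∎

### 3.3 Overview of the results

Table 1 summarizes the guarantees, which hold for every plan. Each maneuver count is best possible when $\lambda_1>\cdots>\lambda_n$ and the reserve is sufficiently small. By Lemma 3, each result for fixed roads also holds for free locations with reserve zero.

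**Table 1:** Maneuvers and reserve needed to meet an arbitrary plan.

| Initial sequence | Locations | Properties | Maneuvers | Reserve | Propositions |
|---|---|---|---|---|---|
| Free | Fixed | (O), (S) | $n-1$ | $(1-1/n)\theta$ | 1, 2 |
| Free | Fixed | (O), (D) | $n-1$ | $(1-1/n)\theta$ | 6 |
| Free | Free | (S), (D) | $n-1$ | $0$ | 7 |
| Free | Free | (O), (S), (D) | Impossible for $n\ge4$ | $0$ | 8 |
| Given | Fixed | (S) | $2n-2-\lceil\log_2n\rceil$ | $2\theta$ | 4, 5 |
| Given | Fixed | (D) | $2n-3$ | $2\theta$ | 9 |

## 4 Problem with a Free Initial Sequence

### 4.1 One maneuver per vehicle and one crossing per pair

Consider a fixed road. On each segment, we assign every vehicle a *level* in $\{0,1,2,\ldots\}$. Lower levels travel ahead of higher levels. Within an even level, the vehicles travel in increasing order of index. Within an odd level, they travel in decreasing order of index.

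The levels of vehicle $j$ are determined by an integer counter $z_j\ge0$. Write $z_j=q_jm+r_j$, where $0\le r_j<m$. Vehicle $j$ has level $q_j+1$ on $r_j$ segments, and level $q_j$ on the others. Those $r_j$ segments are the *last* ones if $q_j$ is even, and the *first* ones if $q_j$ is odd.

This rule has two consequences.

- Increasing $z_j$ by one raises the level of $j$ on exactly one segment.
- Along the road, a vehicle changes level at most once, and then from an even level to an adjacent odd level.

We carry out the level changes one at a time. Each of them takes at most one maneuver.

**Example 1.** Let $n=5$, $m=4$ and $z=(1,8,3,6,0)$. With bars separating levels 0, 1 and 2, the four sequences are
$$1\,3\,5\mid\ \mid 2\,4,\qquad 1\,5\mid 3\mid 2\,4,\qquad 1\,5\mid 4\,3\mid 2,\qquad 5\mid 4\,3\,1\mid 2 .$$
Vehicle 3 drops back, then vehicle 4 moves forward, and then vehicle 1 drops back.

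**Algorithm Zigzag**

**Step 0:** Given a plan $b$, set $z_j=0$ for all $j$.

**Step 1:** If $u_j\le b_j+(1-1/n)\theta$ for all $j$, stop.

**Step 2:** Choose a vehicle $j$ that violates this inequality, increase $z_j$ by one, and go to Step 1.

**Proposition 1.** *For every fixed road and every plan $b$, Algorithm Zigzag finds in $O(mn^3)$ time a schedule that meets $b$ with reserve $(1-1/n)\theta$. The schedule is monotone, satisfies (O) and (S), and has at most $n-1$ maneuvers.*

**Proof:** We first show that any counters give a monotone schedule. Let $j<k$, and let $\ell_j,\ell_k$ be their current levels. Then $k$ is ahead of $j$ exactly when either $\ell_k<\ell_j$, or $\ell_k=\ell_j$ is odd. In the second case, neither vehicle changes level again. In the first case, a level change moves one of them by one level, to an odd level. Afterwards, one of the two cases still holds. This proves monotonicity, and hence (S). Property (O) holds by construction.

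Next, consider an execution of Step 2 for vehicle $j$. On one segment, $j$ moves weakly towards the rear, while the other vehicles keep their relative order. Thus $u_j$ falls by at most $\theta$, and no other usage falls. It follows that, throughout the algorithm,
$$u_k>b_k-\theta/n\qquad\text{whenever } z_k>0. \tag{2}$$

Suppose that $j$ has just been chosen in Step 2, and its counter has not yet been increased. Let $S$ be any set that contains $j$ and whose other members have positive counters. By (2) and (1),
$$u(S)>b(S)+\Bigl(1-\frac1n\Bigr)\theta-\frac{|S|-1}{n}\,\theta\ \ge\ b(S)\ \ge\ \Lambda_{|S|}. \tag{3}$$
Hence $S$ does not occupy the last $|S|$ positions on every segment.

In particular, $S\ne V$. Thus some vehicle other than $j$ has counter zero. This holds at every iteration, so some counter is never increased. That vehicle never maneuvers, which leaves at most $n-1$ maneuvers.

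Now suppose that the chosen vehicle has $q_j\ge n$. Since some $q_k$ is zero, the remaining $n-2$ values $q_k$ miss some $p\in\{1,\ldots,n-1\}$. Let $S=\{k: q_k>p\}$. The members of $S$ use only levels at least $p+1$, and the other vehicles use only levels at most $p$. Thus $S$ occupies the last $|S|$ positions on every segment, which contradicts (3).

Therefore no counter exceeds $mn$, and the algorithm stops within $mn^2$ iterations. Each iteration updates one sequence and the usages in $O(n)$ time. The reserve follows from Step 1. ∎

**Corollary 1.** *With free locations, every plan is realized by a schedule that satisfies (O) and (S) and has at most $n-1$ maneuvers.*

**Proof:** Apply Proposition 1 to $m$ equal segments, let $m\to\infty$, and use Lemma 3. ∎

**Corollary 2.** *For problem $TU$ or $MU$ on a fixed road, one can in polynomial time either prove infeasibility, or find a schedule satisfying (O) and (S) in which each vehicle $j$ uses at most $A_j+\delta_j\theta$. Its objective value is at most*
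$$1+\frac{D_{\max}}{L}\cdot\frac{\eta_n-\eta_1}{1-\eta_n}$$
*times that of any feasible schedule, even one with free locations and unlimited maneuvers.*

**Proof:** Minimize the objective over plans $b=LY\lambda$ subject to $\delta_jb_j\le A_j$. This linear program is a relaxation of the problem. If it is feasible, apply Algorithm Zigzag to an optimal $b$. Since $b_j\ge L\lambda_n$, we have $u_j\le b_j+\theta\le(1+\theta/(L\lambda_n))\,b_j$ for every $j$. ∎

When the batteries are large enough that every schedule is feasible, this is an approximation guarantee in the usual sense. It tends to 1 as $D_{\max}/L\to0$, whereas the bound of Chen and Hall (2026a) for their heuristic HEU2 does not depend on the road.

### 4.2 Lower bounds

All three quantities in Proposition 1 are tight for the *equal plan* $b_j=\Lambda_n/n$, which is the ideal for identical vehicles.

**Proposition 2.** *(a) Let $g=\min_k(\lambda_k-\lambda_{k+1})>0$. A schedule that meets the equal plan with reserve $\rho<Lg/n$ has at least $\binom n2$ crossings and $n-1$ maneuvers after the origin.*

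*(b) Let $\lambda_1>\lambda_2=\cdots=\lambda_n$, and let the road have $qn+1$ equal segments, for an integer $q\ge0$. No schedule meets the equal plan with reserve less than $(1-1/n)\theta$.*

**Proof:** (a) The numbers $b_j+\rho-u_j$ are nonnegative and sum to $n\rho$. Hence any two usages differ by less than $Lg$. Two vehicles that do not cross after the origin have usages differing by at least $Lg$. Thus every pair crosses, and at most one vehicle performs no maneuver.

(b) Some vehicle leads on at least $q+1$ segments, whereas the plan allows it $q+1/n$. ∎

### 4.3 Minimizing the number of maneuvers

With free locations, feasibility is a linear program. Nevertheless, the best number of maneuvers for a particular instance is hard to find.

**Proposition 3.** *With free locations, deciding whether there is a feasible schedule with at most a given number of maneuvers is strongly NP-hard, even if $\delta_j=1$ for all $j$ and the savings $\eta_k$ are equally spaced.*

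**Proof:** We reduce from 3-Partition with distinct integers, which is strongly *NP*-hard (Hulett et al. 2008). We are given integers $x_1>\cdots>x_{3w}$ with sum $wX$, and must divide them into $w$ triples of sum $X$. By adding a constant to every integer, we may assume that $X/4<x_h<X/2$. Define
$$c_h=\frac{x_h}{X},\qquad \epsilon=\frac1{(3w+3)X},\qquad N=\frac{2w^2}{\epsilon}+2w+1,\qquad M=NX .$$
Let $k_0=0$, let $k_h=\lceil M/c_h\rceil$ for $1\le h\le3w$, and let $k_{3w+1}=k_{3w}+N$. Since $1/c_{h+1}-1/c_h\ge4/X$, consecutive values $k_h$ differ by at least $N$.

There are $n_0=k_{3w+1}$ ordinary vehicles and $w$ special vehicles, so $n=n_0+w$. Let $L=1$ and $\eta_k=k/(n+1)$. If $p_j$ is the average position of vehicle $j$, then $u_j=1-p_j/(n+1)$. An energy limit is therefore a requirement $p_j\ge a_j$.

For $0\le h\le3w$, group $h$ consists of the ordinary vehicles $j$ with $k_h<j\le k_{h+1}$. They have $a_j=j+c_1+\cdots+c_h$. Each special vehicle has $a_j=3M$. In every schedule, $\sum_jp_j=n(n+1)/2$, and so
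$$\sum_j(p_j-a_j)=\frac{w(w+1)}2+\sum_{h=1}^{3w}c_hk_h-3wM\ \le\ \frac{w(w+1)}2+w\ \le\ 2w^2. \tag{4}$$
We show that the triples exist if and only if $2w$ maneuvers suffice.

($\Rightarrow$) Keep the ordinary vehicles in index order, and give each triple to one special vehicle. For each $h$ in its triple, that vehicle travels distance $c_h$ between ordinary vehicles $k_h$ and $k_h+1$. It needs two maneuvers, and its average position is at least $\sum c_hk_h\ge3M$, where the sum is over its triple. Every ordinary vehicle has $p_j=a_j$.

($\Leftarrow$) Consider a feasible schedule with at most $2w$ maneuvers. By (4) and the choice of $N$, each group $h$ contains a vehicle $v_h$ that never maneuvers and has $0\le p_{v_h}-a_{v_h}\le\epsilon$. These vehicles keep a fixed relative order, which by their average positions is $v_0,\ldots,v_{3w}$.

They divide the platoon into two outer zones and $3w$ inner zones, where inner zone $h$ lies between $v_{h-1}$ and $v_h$. The average number of vehicles in inner zone $h$ is $p_{v_h}-p_{v_{h-1}}-1$, which is within $\epsilon$ of $c_h$ modulo 1. For an outer zone, the average is within $\epsilon$ of an integer.

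Join two zones by an edge if some maneuver leads from one to the other. The number of vehicles in each connected component is constant. Hence the sum of $c_h$ over the inner zones of a component is within $(3w+2)\epsilon<1/X$ of an integer. Being a multiple of $1/X$, it is an integer.

There are at most $2w$ edges, so the inner zones lie in at least $w$ components. Since $\sum_hc_h=w$, there are exactly $w$ such components, each with sum 1. Since $1/4<c_h<1/2$, they give the required triples. ∎

## 5 Problem with a Given Initial Sequence

Suppose that the vehicles reach the origin in the sequence $(1,\ldots,n)$, and that maneuvers at the origin are counted. Define
$$f(n)=2n-2-\lceil\log_2n\rceil .$$

### 5.1 An algorithm

The idea is to keep the current sequence until the plan forces the platoon to separate into two parts. Only the smaller part then moves. Steps 0 to 2 compute these separations along a *reference journey* with free locations. Step 3 transfers them to the fixed road.

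**Algorithm Halve**

**Step 0:** Given a plan $b$, let $C=V$, $t=0$ and $h=1$. The *core* $C$ always occupies consecutive positions, in index order.

**Step 1:** If $|C|=1$, go to Step 3. Otherwise, advance $t$ as far as possible, up to $L$, while the remaining allowances of the core form a plan for its positions over distance $L-t$. The remaining allowance of $j$ is $b_j$ minus its usage so far. Set $t_h=t$, and choose a nonempty tight set $S\subsetneq C$.

**Step 2:** Assign $S$ to the last $|S|$ positions of the core, and $C\setminus S$ to its other positions. Let $B_h$ be the smaller of these sets, breaking ties arbitrarily. It is a *rear block* if $B_h=S$, and a *front block* otherwise. Detach $B_h$ from $C$, increase $h$ by one, and go to Step 1.

**Step 3:** For each block $B_h$, let $i(h)$ be the first segment that contains $t_h$, endpoints included, and let $e_h$ be the end of that segment.

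**Step 3.1:** If $e_h<L$, multiply the allowances of $B_h$ remaining at $t_h$ by $(L-e_h)/(L-t_h)$. Apply Algorithm Zigzag to this plan, on the positions assigned to $B_h$ and the segments after $i(h)$.

**Step 3.2:** Detach a front block at the start of segment $i(h)$, and a rear block at its end. At a common location, treat the blocks in order of $h$. To detach a block, use Lemma 1 to bring it to the front or rear of the vehicles not yet detached. Arrange it in the first sequence of its Zigzag schedule, or in index order if $e_h=L$. From $e_h$ onwards, it follows its Zigzag schedule.

**Proposition 4.** *For every fixed road and every plan $b$, Algorithm Halve finds a schedule that starts from $(1,\ldots,n)$, meets $b$ with reserve $2\theta$, and satisfies (S). It has at most $f(n)$ maneuvers, and at most two per vehicle.*

**Proof:** Step 1 is a linear program in $t$. If its solution has $t<L$, then some inequality for a nonempty proper subset of $C$ is tight. If $t=L$, then all remaining allowances are zero, and every set is tight. By Lemma 2, both parts in Step 2 receive plans for their positions. In Step 3, the front blocks are detached in order of $h$, and so are the rear blocks. Thus every block reaches its assigned positions.

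*Maneuvers.* Suppose there are $r$ blocks. Each separation leaves at least half of the core, so $r\ge\lceil\log_2n\rceil$. Block $B_h$ uses at most $|B_h|$ maneuvers when it is detached, and at most $|B_h|-1$ afterwards. Each member moves at most once in each phase. The blocks contain $n-1$ vehicles in all, so the total is at most $2(n-1)-r\le f(n)$.

*Crossings.* Two vehicles that do not share a block can cross only when the first of them is detached, and then only once. Two vehicles in the same block remain in index order until it is detached. By Lemma 1 and the monotonicity in Proposition 1, they cross at most once.

*Energy.* Let $j\in B_h$. If $t_h<L$, complete its reference journey by spending its remaining allowance at a constant rate over $[t_h,L]$. This rate lies in $[\lambda_n,\lambda_1]$, and the reference usage of $j$ totals $b_j$.

In either journey, as long as $j$ is not detached, a vehicle $k$ is ahead of it exactly when one of the following holds:

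- $k$ belongs to a detached front block;
- $k<j$, and $k$ does not belong to a detached rear block.

The schedule detaches front blocks no later, and rear blocks no earlier, than the reference journey does. Before segment $i(h)$, vehicle $j$ is not detached in either journey. It is therefore at least as far back as in the reference journey, and uses no more energy.

On segment $i(h)$, its excess is at most $\theta$. On the later segments, its total excess is at most $\theta$, by Proposition 1. Finally, the last core vehicle has reference usage $b_j$ and is never detached, so it has no excess. ∎

If the first segment must be traveled in the given sequence, as in Section 6.2 of Chen and Hall (2026a), the maneuvers at the origin can be postponed to the next location. This adds at most $\theta$ to the reserve.

### 5.2 A matching lower bound

**Proposition 5.** *Let $\lambda_1>\cdots>\lambda_n$. Some plan cannot be realized from $(1,\ldots,n)$ with fewer than $f(n)$ maneuvers, even with free locations and repeated crossings. The same bound holds for meeting this plan with any sufficiently small reserve.*

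**Proof:** We use induction on $n$, with $f(1)=0$. For $n\ge2$, let $F$ consist of the first $\lceil n/2\rceil$ vehicles, and let $G=V\setminus F$. Assign the *last* $|F|$ positions to $F$, and the first $|G|$ positions to $G$.

By induction, there is a plan for $F$ on its positions that requires $f(|F|)$ maneuvers. By Lemma 3, all sufficiently close plans require as many. The plans for $F$ form a polytope of dimension $|F|-1$. Those that are averages of fewer than $|F|$ sequences lie in finitely many polytopes of smaller dimension. We can therefore choose a plan for $F$ that requires both $f(|F|)$ maneuvers and $|F|$ different sequences, each traveled for a positive distance.

Choose a plan for $G$ in the same way, and combine the two by Lemma 2. Consider a schedule that realizes the combined plan. The set $F$ is tight and the rates are distinct. Hence $F$ occupies the last $|F|$ positions on every stretch of positive length.

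The schedule thus induces realizations of both smaller plans. The relative order within either set changes only through maneuvers of its own members. Consequently, the members of $F$ perform at least $f(|F|)$ maneuvers in all, and at least $|F|-1$ after the origin. The corresponding statements hold for $G$.

Initially, all of $F$ is ahead of all of $G$. Every pair in $F\times G$ must therefore cross at the origin. It follows that either all of $F$ or all of $G$ maneuvers there. The total number of maneuvers is at least
$$\min\bigl\{2|F|-1+f(|G|),\ 2|G|-1+f(|F|)\bigr\}=2n-3-\bigl\lceil\log_2\lceil n/2\rceil\bigr\rceil=f(n).$$
The statement about small reserves follows from Lemma 3. ∎

By Propositions 4 and 5 and Lemma 3, the worst-case number of maneuvers needed to realize a plan is exactly $f(n)$, whether or not (S) is imposed.

## 6 Extensions

### 6.1 Only drop-backs are permitted

A loaded truck may be unable to accelerate past its platoon, although it can change lanes and slow down. This motivates property (D). We show that (D) is compatible with (O), and with (S), but not with both.

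Define **Algorithm Rotate** as Algorithm Zigzag with two changes. Every level is in increasing order of index, and the $r_j$ segments at level $q_j+1$ are always the last ones.

**Proposition 6.** *For every fixed road and every plan $b$, Algorithm Rotate finds in $O(mn^3)$ time a schedule that meets $b$ with reserve $(1-1/n)\theta$, satisfies (O) and (D), and has at most $n-1$ maneuvers.*

**Proof:** Along the road, each vehicle changes level at most once, to a higher level. This gives (O) and (D). Increasing a counter still raises one level on one segment. The proof of Proposition 1, after its first paragraph, therefore applies unchanged. ∎

To combine (S) with (D), we let one vehicle drop back through the platoon in stages. We choose its stops so that the other vehicles separate into independent groups.

For the recursion, we allow the rates to be step functions $\lambda_1(t)\ge\cdots\ge\lambda_n(t)$. Then $\Lambda_k$ is the integral over $[0,L]$ of the sum of the last $k$ rates. Plans are still defined by (1), and Lemma 2 holds with the same proof.

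**Algorithm Sweep**

**Step 0:** If $n=1$, stop. Let $v$ be the vehicle with the smallest index. Rank the other vehicles in non-decreasing order of $b_j$, and let $X_k$ be the sum of the first $k$ of these values.

**Step 1:** For $k=0,\ldots,n-1$, define
$$G_k(t)=b_v+X_k-\Lambda_{k+1}+\int_0^t\lambda_{n-k}(s)\,ds .$$
Let $G(t)=\min_kG_k(t)$, and let $\kappa(t)$ be the smallest minimizer. At point $t$, put $v$ in position $n-\kappa(t)$.

**Step 2:** For every value $k$ taken by $\kappa$, cut the ranking after its first $k$ vehicles. Starting from the rear, assign the resulting nonempty groups to consecutive ranges of the positions not used by $v$. Apply the algorithm to each group, with the rates of its positions.

**Proposition 7.** *With free locations, Algorithm Sweep realizes any plan by a monotone schedule that satisfies (S) and (D) and has at most $n-1$ maneuvers.*

**Proof:** By (1), $G_k(0)\ge0$, with equality for $k=n-1$. Also, $G_k(L)=b_v+X_k-\Lambda_k\ge b_v$, with equality for $k=0$. Hence $G(0)=0$ and $G(L)=b_v$.

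For $k>k'$, the difference $G_k-G_{k'}$ is non-decreasing. Thus $\kappa$ is non-increasing, and $v$ only drops back. Where $\kappa=k$, the function $G$ grows at rate $\lambda_{n-k}$, which is the rate of $v$. Therefore $v$ has used $G(t)$ by point $t$, and $b_v$ in total.

Let $\Lambda'_k$ be the total usage of the last $k$ positions not used by $v$. Choose $\tau\in[0,L]$ such that $\kappa\ge k$ before $\tau$ and $\kappa\le k$ after $\tau$. These $k$ positions are the last $k+1$ positions with one removed. The removed one is position $n-k$ before $\tau$, and the position of $v$ after $\tau$. Hence
$$\Lambda'_k=\Lambda_{k+1}-\int_0^\tau\lambda_{n-k}(s)\,ds-\bigl(b_v-G(\tau)\bigr)=X_k-\bigl(G_k(\tau)-G(\tau)\bigr)\le X_k .$$
Equality holds for $k=n-1$, by taking $\tau=0$. It also holds for every value $k$ of $\kappa$, by taking $\tau$ with $\kappa(\tau)=k$.

Thus the other vehicles have a plan for the remaining positions, and every cut in Step 2 is tight. By Lemma 2, each group receives a plan for its own positions.

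Suppose there are $r$ groups. Vehicle $v$ stops only at group boundaries, so it maneuvers at most $r$ times, and each group stays contiguous. By induction, the groups use at most $n-1-r$ drop-backs in total. The schedule is monotone within each group, different groups never cross, and $v$ has the smallest index and only falls behind. Hence the whole schedule is monotone. ∎

**Proposition 8.** *If $n\ge4$ and $\lambda_1>\cdots>\lambda_n$, then some plan has no realization that satisfies (O), (S) and (D).*

**Proof:** In the following plans, each vehicle $j\ge5$ keeps position $j$. In plan $b^0$, vehicles 1 and 2 share positions 1 and 2 equally, and vehicles 3 and 4 share positions 3 and 4 equally. In plan $b^1$, all four share the first four positions equally. Let $b^\epsilon=(1-\epsilon)b^0+\epsilon b^1$.

Suppose that every $b^\epsilon$ has a realization with the three properties. There are finitely many lists satisfying (O). Hence one list realizes $b^\epsilon$ for arbitrarily small $\epsilon>0$, and by Lemma 3 it also realizes $b^0$. In these realizations, vehicles 1 to 4 hold the first four positions on every stretch of positive length. Delete the other vehicles from the list.

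Call a sequence *separated* if vehicles 1 and 2 precede vehicles 3 and 4. Because the list realizes $b^0$, each of the pairs $\{1,2\}$ and $\{3,4\}$ appears in both orders among its separated sequences. Because it realizes some $b^\epsilon$ with $\epsilon>0$, it also contains a sequence that is not separated.

By (S), the separated sequences form one consecutive run. Within this run, each of the two pairs crosses once, through a drop-back of its leading member. Thus the vehicles that begin the run in positions 1 and 3 perform their only maneuvers during the run, and end it in positions 2 and 4. Some maneuver must leave or enter the run.

*Case 1: A maneuver leaves the run.* It takes a vehicle from the first two positions to the last two. By (O), this is the vehicle in position 1. It crosses its partner in position 2 for the second time.

*Case 2: A maneuver enters the run.* Again it takes a vehicle from the first two positions to the last two. By (O), this vehicle lands in position 4. It therefore crosses its partner, and they cross again during the run.

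Both cases contradict (S). ∎

**Proposition 9.** *Let $n\ge2$. From a given initial sequence on a fixed road, every plan can be met with reserve $2\theta$ using at most $2n-3$ maneuvers, all of them drop-backs. If $\lambda_1>\cdots>\lambda_n$, then under (D) some plan requires $2n-3$ maneuvers for every sufficiently small reserve.*

**Proof:** In Algorithm Halve, always take $B_h=S$, and replace Zigzag by Rotate. All maneuvers are then drop-backs. The proof of Proposition 4 gives reserve $2\theta$ and at most $2(n-1)-r\le2n-3$ maneuvers.

For the lower bound, let vehicle $n$ lead throughout, and let the others share the remaining positions equally. In a realization, each of vehicles $1,\ldots,n-1$ must drop behind vehicle $n$ at the origin. By Proposition 2(a), they perform at least $n-2$ further maneuvers. Lemma 3 extends the bound to small reserves. ∎

### 6.2 Savings that depend on the segment and the vehicles ahead

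Savings may vary with wind and gradient, and some vehicles give more shelter than others. Suppose that, on segment $i$, the rate of vehicle $j$ is $\phi_i(H\cup\{j\})-\phi_i(H)$, where $H$ is the set of vehicles ahead of it and $\phi_i$ is submodular. The original model has $\phi_i(H)=\lambda_1+\cdots+\lambda_{|H|}$.

Define plans by replacing $\Lambda_{|S|}$ in (1) with $\sum_iD_i[\phi_i(V)-\phi_i(V\setminus S)]$. Let $\theta$ be the largest difference, over all vehicles and segments, between the usage of a vehicle on that segment when it is first and when it is last.

**Proposition 10.** *In this model, Algorithms Zigzag and Rotate stop within $mn^2$ iterations. Their schedules have the properties stated in Propositions 1 and 6, respectively.*

**Proof:** Those proofs use only two facts about energy. First, moving a vehicle back on one segment lowers its usage by at most $\theta$ and lowers no other usage. This follows from submodularity. Second, a set that occupies the last positions on every segment uses exactly the right-hand side of its plan inequality. This follows because its rates telescope. ∎

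## 7 Concluding Remarks

The amount of resequencing that a platoon needs is governed by its size, however long the journey and however different the vehicles. If the initial sequence can be chosen, one maneuver per vehicle and one crossing per pair suffice. On a fixed road, these restrictions leave the worst-case energy reserve unchanged. A prescribed initial sequence raises the worst-case number of maneuvers from $n-1$ to exactly $2n-2-\lceil\log_2n\rceil$.

Three questions remain open. We do not know whether the reserve $2\theta$ in Proposition 4 can be reduced to $(1-1/n)\theta$. For an individual instance, we do not know how well the minimum number of maneuvers can be approximated, or the complexity of minimizing crossings. Finally, it would be useful to extend the results to maneuvers that take a positive distance to complete.
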